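# Exclusion Zones of Scoring Elimination Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An *exclusion zone* of a voting rule is a set of positions that supplies the winner whenever it supplies a candidate. Instant runoff voting (IRV) has a nontrivial zone for uniform voters on an interval, but none on a Euclidean box of higher dimension. Tomlinson, Ugander, and Kleinberg asked which rules have nontrivial zones in which spaces. We give a classification of the *scoring elimination rules*, a family containing IRV, Coombs, Baldwin, top-two runoff, and all positional rules. Throughout, voters have a positive density on a connected open set and measure distance in a strictly convex norm.

In one dimension, every IRV zone is a zone of every rule in the family that eliminates one candidate per round. In each dimension $d\ge2$, a rule in the family has a nontrivial zone with more than one point, for some electorate, if and only if it eliminates one candidate per round and all its score vectors are *self-dual*: $s_k+s_{m+1-k}$ does not depend on $k$. These rules elect a candidate nearest the median in every Euclidean electorate that has a median in all directions. IRV, Coombs, top-two runoff, and the positional rules have no nontrivial zone at all when $d\ge2$. The proof uses a Borsuk–Ulam-type theorem to arrange clones so that they share their points almost equally.

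For Euclidean voters on convex sets of dimension $d\ge2$, we also treat arbitrary ranked rules that follow the majority in two-candidate races. The boundary of a nontrivial zone with more than one point is spherical inside the space, and no burial-proof rule has such a zone.

## 1 Introduction

A basic question about a voting rule is whether it protects moderate candidates against extreme ones. On a line, Black's Median Voter Theorem [4] gives Condorcet methods the strongest possible protection, since the median voter's favorite wins. With Euclidean preferences the same holds in any dimension, provided the electorate has a *total median*, a point such that every hyperplane through it divides the voters equally [6]. The rules most used in public elections, however, are not Condorcet methods.

Tomlinson, Ugander, and Kleinberg [17] found a weaker guarantee for instant runoff voting (IRV). With uniform voters on the unit interval, if any candidate lies in $[1/6,5/6]$, then so does the winner. They called a set with this property an *exclusion zone*. They later showed that IRV has no nontrivial zone for uniform $L_1$ or $L_2$ voters on a box of dimension at least two, although it has one for $L_1$ voters on an irregular planar region [18]. Their main open question was which rules have nontrivial zones in which spaces. They asked in particular about Borda, approval, Coombs, and top-two runoff, and about IRV on connected Euclidean regions.

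We study this question for all rules that repeatedly award points by rank and drop a prescribed number of lowest scorers. Both the points and the number dropped may depend arbitrarily on how many candidates remain. We allow any positive voter density on any connected open set, and any strictly convex norm.

In one dimension, the guarantee found for IRV is shared by all such rules that drop one candidate per round. Each of them inherits every IRV zone, for every electorate (Theorem 1). Measured by its zones, IRV is therefore a least moderating member of this class.

Our main result is that no such intermediate guarantee survives in dimension $d\ge2$. For a rule in our family, the following are equivalent (Theorem 4):

1. It has a nontrivial zone with more than one point, for at least one $d$-dimensional electorate.
2. It drops one candidate per round, and its score vectors are *self-dual*: the $k$th place from the top is rewarded as much as the $k$th place from the bottom is penalized.
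3. It elects a candidate nearest the median in every Euclidean electorate with a total median.

Thus a single such zone, however little it excludes, implies the full multidimensional Median Voter Theorem. The qualifying rules include some that are not Condorcet methods. The simplest is IRV with last-place votes subtracted from first-place votes. In contrast, IRV, Coombs, top-two runoff, and all positional rules have no nontrivial zone for any of our electorates with $d\ge2$. Since the Condorcet Chain Lemma of [18] needs both a Condorcet winner and a Condorcet loser, we use a different method. We examine elections near one boundary point of a supposed zone, and use a topological theorem to control the scores of the candidates placed just outside it.

Finally, for Euclidean voters on convex sets with $d\ge2$, we consider every ranked rule that follows the majority in two-candidate races. A nontrivial zone is either a total median or has a spherical boundary inside the space (Theorem 5). When the voters fill $\mathbb R^d$, this also classifies the electorates that admit zones. We then show that IRV's failure is forced by one of its main attractions, that reordering the candidates ranked below a given candidate cannot affect whether that candidate wins. No such rule has a nontrivial zone with more than one point (Theorem 6).

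## 2 Related work

The closest work is that of Tomlinson et al. [17, 18], from which we take the definition of a zone and the idea of following the last candidate left inside it. Birmpas et al. [3] have since studied the complexity of IRV zones on planar and nearly planar graphs. Dimension also matters for the metric distortion of IRV [2], which measures the social cost of the winner in a single election.

Smith [16] showed that Borda scores are the only ones that make one-at-a-time elimination a Condorcet method. Our classification is a spatial counterpart with a larger answer. Its positive half adapts the classical observation, going back to Nanson, that a Condorcet winner has an above-average Borda score. Elimination rules under single-peaked preferences are studied in [8, 10], and Coombs is known to elect the Condorcet winner there. Self-dual vectors arise in the study of ballot reversal [14], and best–worst scores are characterized in [7].

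For pairwise majority voting, McKelvey's chaos theorems [11, 12] show that, without strong symmetry, a sequence of votes can lead from any position to any other. We borrow his idea of studying the frontier of a reachable set, along with the gradient viewpoint of Schofield [15]. Theorem 5 is a result in this tradition, and its conclusion that a total median is necessary in $\mathbb R^d$ is a continuum version of [11]. Our negative results for particular rules hold even for perfectly symmetric electorates.

The topological theorem we use was developed for convex equipartitions [5, 9], and we apply it one prime factor at a time, as in necklace splitting [1]. Theorem 6 adapts the familiar argument that Condorcet consistency conflicts with later-no-harm conditions [19]. The new step is to realize the required profiles within a fixed spatial electorate.

## 3 Voting preliminaries

An *electorate* consists of a nonempty connected open set $M\subseteq\mathbb R^d$, a strictly convex norm $\|\cdot\|$, and a probability measure $\mu$ on $M$ whose density is positive almost everywhere on $M$. Strict convexity means that the unit sphere contains no segment, as for $L_p$ with $1<p<\infty$. We write $|\cdot|$ for the $L_2$ norm and call electorates using it *Euclidean*. A *total median* of a Euclidean electorate is a point $o\in M$ such that every hyperplane through $o$ halves $\mu$. Examples are the centers of Gaussians and of uniform distributions on boxes.

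A *configuration* is a finite list of distinct candidates in $M$, whom voters rank by distance. The norm is a strictly convex function on every line missing the origin. Consequently, each line parallel to $y-x$ contains at most one voter indifferent between $x$ and $y$, and almost every voter has a strict ranking. The distribution of rankings is the *profile*. By dominated convergence, it varies continuously with the configuration. We write $\pi(x,y)$ for the share of voters preferring $x$ to $y$, and say that $x$ *beats* $y$ if $\pi(x,y)>1/2$.

A *voting rule* assigns a nonempty set of possible winners to every distribution of rankings. It is *majoritarian* if, with two candidates, the possible winners are those receiving at least half the vote.

**Definition 1** ([17, 18]). A nonempty set $S\subseteq M$ is an *exclusion zone* if, in every configuration meeting $S$, all possible winners lie in $S$. It is *nontrivial* if $S\ne M$.

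If candidates may also stand on the boundary of $M$, as in [18], then any zone meeting $M$ restricts to a zone in our sense. So when we find no nontrivial zone, a zone of the closed space that meets $M$ can exclude only boundary points.

A *score vector* is a vector $s=(s_1,\dots,s_m)$ with $s_1\ge\dots\ge s_m$ and $s_1>s_m$. Each voter awards $s_k$ points to her $k$th choice, and a candidate's score is the average over voters. Adding a constant to $s$ or multiplying it by a positive number changes no comparison. A *Borda* vector has equally spaced entries.

**Definition 2.** A *scoring elimination rule* specifies, for each $m\ge2$, a score vector $s^m$ and an integer $1\le b_m\le m-1$. When $m$ candidates remain, it scores them with $s^m$ and eliminates the $b_m$ lowest. The possible winners are the candidates who survive under some way of breaking ties. The rule is a *scoring runoff* if every $b_m=1$, and *positional* if every $b_m=m-1$.

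All these rules are majoritarian. IRV, Coombs, and Baldwin are the scoring runoffs that use $(1,0,\dots,0)$, $(1,\dots,1,0)$, and Borda vectors, respectively. Plurality, $k$-approval, and the Borda count are positional. Top-two runoff uses plurality vectors, with $b_m=m-2$ for $m\ge3$.

**Definition 3.** A score vector is *self-dual* if $s_k+s_{m+1-k}$ does not depend on $k$. A *self-dual runoff* is a scoring runoff all of whose vectors are self-dual.

Baldwin is a self-dual runoff. So is the *best–worst runoff*, which uses $(1,0,\dots,0,-1)$. The latter is not a Condorcet method. To see this, let 90% of voters rank $x$ second of four and the rest rank it last, with the other three candidates treated symmetrically. Then $x$ wins every pairwise contest with 60% of the vote, yet is eliminated first.

We will repeatedly use three facts about pairwise contests.

**Lemma 1.** *Let $S$ be an exclusion zone of a majoritarian rule.*

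*(a) Every point of $S$ beats every point of $M\setminus S$.*

*(b) If $y$ lies strictly between the endpoints of a segment $[x,z]\subset M$, then $\pi(x,y)<\pi(x,z)<\pi(y,z)$. In particular, $y$ beats $x$ or $z$.*

*(c) If the electorate is Euclidean with total median $o$, then $S$ is the intersection of $M$ with an open or closed ball centered at $o$, possibly of radius $0$ or $\infty$.*

*Proof.* Part (a) is Definition 1 for two candidates.

For (b), convexity of the norm shows that a voter preferring $x$ to $y$ prefers $x$ to $z$, and that a voter preferring $x$ to $z$ prefers $y$ to $z$. The first converse fails for voters near any point strictly between $(x+y)/2$ and $(x+z)/2$. The second fails near any point strictly between $(x+z)/2$ and $(y+z)/2$. Both inequalities are therefore strict.

For (c), suppose $x\in S$, $y\in M\setminus\{x\}$, and $|y-o|\le|x-o|$. All voters $v$ with $\langle v-o,y-x\rangle>0$ prefer $y$ to $x$. They make up half the electorate, so $y\in S$ by (a). ∎

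## 4 Exclusion zones in one dimension

We start on the line, where the zones of IRV extend to every choice of score vectors.

**Theorem 1.** *For every one-dimensional electorate, each exclusion zone of IRV is an exclusion zone of every scoring runoff.*

In particular, by [17, Theorem 1], every scoring runoff has the zone $[1/6,5/6]$ when voters are uniform on $(0,1)$.

*Proof.* Let $S$ be an IRV zone. Consider a round with candidates $y_1<\dots<y_m$, exactly one of which, $x$, lies in $S$. It suffices to show that $x$ strictly outscores some opponent. Let there be $L$ candidates to the left of $x$ and $R$ to the right. By reflection we may assume $L\le R$.

Let $A_k(y)$ be the share of voters ranking $y$ among their top $k$. The score of $y$ is
$$s_m+\sum_{k=1}^{m-1}(s_k-s_{k+1})A_k(y),$$
so it is enough to find an opponent $y$ with $A_k(x)>A_k(y)$ for all $k<m$. Note that $A_k(y_m)=\pi(y_m,y_{m-k})$, and that the candidates a voter prefers to $x$ all lie on one side of $x$.

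If $L=0$, then $A_k(x)\ge\pi(x,y_2)>1/2>\pi(y_m,x)\ge A_k(y_m)$, and we are done.

Suppose $L\ge1$. By Lemma 1(c), $S$ is an interval centered at the median, with endpoints $\alpha\le\beta$ in $M$. Let $F$ be the distribution function of the voters. We claim that
$$1-F(\beta)\le\tfrac14<A_1(x).\tag{1}$$
For the first inequality, run IRV with one candidate just left of $\alpha$, one in $S$ near $\beta$, and one just right of $\beta$. Their shares tend to $1/2$, $F(\beta)-1/2$, and $1-F(\beta)$. The middle candidate must survive, so $F(\beta)-1/2\ge1-F(\beta)$.

For the second inequality, run IRV with $x$ and its two neighbors. The share of $x$ is $A_1(x)$, and it must exceed the share of one neighbor. These two shares total more than $1/2$, because $x$ beats the other neighbor. This proves (1).

Now compare $x$ with $y_m$.

- If $k<R$, then $y_{m-k}\ge\beta$, so $A_k(y_m)\le1/4<A_k(x)$ by (1).
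- If $k>R$, then $A_k(x)=1>A_k(y_m)$.
- If $k=R>L$, then $A_k(x)=\pi(x,y_m)>1/2>A_k(y_m)$.

This settles the case $L<R$. If $L=R$, the first two comparisons also hold for $y_1$, by symmetry. The numbers $A_R(y_1)$, $A_R(x)$, and $A_R(y_m)$ are then the plurality shares in the configuration $y_1,x,y_m$. Since IRV cannot eliminate $x$ there, one of $y_1$ and $y_m$ is the required opponent. ∎

Eliminating one candidate at a time is important here.

**Proposition 1.** *With uniform voters on $(0,1)$, top-two runoff has no nontrivial zone, and no positional rule has a nontrivial zone with more than one point.*

*Proof.* A nontrivial zone $S$ has endpoints $c$ and $1-c$, where $0<c\le1/2$. For top-two runoff, fill $S$ with a fine grid of candidates and add one just outside each endpoint. The two outsiders reach the runoff.

For a positional rule, assume $c<1/2$ and normalize $s^3=(1,\lambda,0)$. Take $x\in S$ near $c$ and $y\notin S$ near $1-c$. If $\lambda\le c$, add a candidate just left of $c$. The scores of $x$ and $y$ tend to $\frac12-c+\lambda(c+\frac12)$ and $\frac12$. If $\lambda>c$, instead add a candidate near $1$. The scores then tend to $\frac12(1+\lambda c)$ and $\frac12(1+\lambda c+\lambda-c)$. In both cases $y$ outscores $x$, the only candidate in $S$. ∎

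## 5 Exclusion zones in higher dimensions

We first show that self-dual runoffs have zones in every dimension. We then develop the tools needed to rule out the others.

### 5.1 Self-dual runoffs

**Theorem 2.** *In a Euclidean electorate with total median $o$, every possible winner of a self-dual runoff is a candidate nearest to $o$. The rule's exclusion zones are exactly the nonempty intersections of $M$ with open or closed balls centered at $o$, allowing radius $0$ or $\infty$.*

*Proof.* Put $o=0$. We use the known fact that $v/|v|$ and $-v/|v|$ have the same distribution under $\mu$ [13], and recall its short proof. If $H$ and $H'$ are half-spaces with $0$ on their boundaries, both have mass $1/2$. Hence $\mu(H\cap H')=\mu((-H)\cap(-H'))$. Take $H=\{v_d>0\}$. The distributions of $(v_1,\dots,v_{d-1})/v_d$ on $H$ and on $-H$ then agree on all half-spaces, so they are equal by the Cramér–Wold theorem.

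Consider a round with $m\ge2$ candidates in which $x$ is strictly nearer to $0$ than all the others. Shift the score vector so that $s_{m+1-k}=-s_k$. Then $s_1>0$ and the candidates' scores sum to zero. We show that $x$ has positive score.

Let $N(v)$ count the opponents $y$ with $\langle v,y-x\rangle>0$. Since
$$|v-y|^2-|v-x|^2=|y|^2-|x|^2-2\langle v,y-x\rangle,$$
these are the only opponents that $v$ can prefer to $x$. So $v$ gives $x$ at least $s_{N(v)+1}$ points.

The number $N(v)$ depends only on the direction of $v$, and $N(-v)=m-1-N(v)$ almost everywhere. Thus $s_{N(-v)+1}=-s_{N(v)+1}$, and $\int s_{N(v)+1}\,d\mu=0$. Moreover, the voters in a small ball around $0$ give $x$ the full $s_1>0$ points, whereas $s_{N(v)+1}\le0$ on at least half the volume of that ball. The score of $x$ is therefore positive, and $x$ is not eliminated.

It follows that the last survivor among the candidates initially nearest to $0$ wins. Every set in the statement is thus a zone, and Lemma 1(c) shows that there are no others. ∎

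### 5.2 Local elections

For the rest of this section, fix an arbitrary electorate with $d\ge2$. We will study candidates crowded around a point $p\in M$. A norm is differentiable almost everywhere, so almost every voter $v$ has a vector $g(v)$ satisfying
$$\|v-p-\epsilon y\|=\|v-p\|-\epsilon\langle g(v),y\rangle+o(\epsilon)\qquad\text{for all }y\in\mathbb R^d.$$
Say that $v$ *favors* the direction $y$ if $\langle g(v),y\rangle>0$, and let $\phi(y)$ be the share of such voters.

For fixed $y\ne0$, the voters with $\langle g(v),y\rangle=0$ form a null set. Indeed, on each line parallel to $y$ that misses $p$, the distance to $p$ is strictly convex, so its derivative vanishes at most once. In particular, $\phi(y)+\phi(-y)=1$.

**Definition 4.** Fix a score vector $s$ of length $m$. A *local election at $p$* consists of a finite set $Z\subset M\setminus\{p\}$ of *distant candidates* and a list of *blocks*. Block $j$ has a location $y_j\in\mathbb R^d$ and $k_j\ge1$ members. The locations are distinct, and $|Z|+\sum_jk_j=m$.

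Each voter ranks by distance, treating all blocks as though they stood at $p$, and orders the blocks among themselves by decreasing $\langle g(v),y_j\rangle$. Block $j$ fills $k_j$ consecutive ranks, and its members share the points for those ranks equally.

By dominated convergence, the scores are continuous in the block locations. If every block has one member, they are the limits as $\epsilon\downarrow0$ of the scores in the actual configuration $Z\cup\{p+\epsilon y_j\}_j$.

Equal sharing within a larger block is a fiction, and on a line it cannot always be realized. Under plurality, for instance, the middle of three close candidates receives almost nothing. A second dimension removes this obstacle for every score vector. The reason is the following consequence of Blagojević and Ziegler [5, Theorem 1.2].

> **Equalization theorem.** Let $\ell$ be prime, and let $\Phi$ be a continuous map from ordered $\ell$-tuples of distinct points of $\mathbb R^2$ to $\mathbb R^\ell$. Suppose that permuting the points permutes the coordinates of $\Phi$ in the same way. Then at some tuple all coordinates of $\Phi$ are equal.

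Otherwise, subtracting the mean and normalizing would give a permutation-equivariant map to the unit sphere of $\{t\in\mathbb R^\ell:\sum_it_i=0\}$. Their theorem says that no such map exists.

**Lemma 2** (Clone Splitting Lemma). *Given a local election and $\eta>0$, we can separate all blocks into one-member blocks so that each candidate's location and score change by less than $\eta$. Blocks that already have one member need not move.*

*Proof.* Take a block at $y$ with $k>1$ members, and a prime $\ell$ dividing $k$. Divide the members into $\ell$ equal groups, and fix a two-dimensional subspace of $\mathbb R^d$.

Given distinct points $w_1,\dots,w_\ell$ in this subspace, let each voter fill the block's $k$ ranks group by group, in decreasing order of $\langle g(v),w_i\rangle$. Let $\Phi_i(w_1,\dots,w_\ell)$ be the resulting mean score of group $i$. This map commutes with permutations. It is continuous by dominated convergence, since at each tuple almost no voter has a tie. The equalization theorem therefore gives a tuple at which all groups have the same mean score. That common value must be the original score of a member of the block.

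Replace the block by $\ell$ blocks at $y+\delta w_1,\dots,y+\delta w_\ell$. For almost every voter, the ranking is the one just described once $\delta>0$ is small enough. So as $\delta\downarrow0$, every candidate's score tends to its original value.

Fewer than $m$ such steps separate all blocks. At each step, choose $\delta$ so that locations and scores change by less than $\eta/m$. ∎

We will hold local elections where a ball touches a zone from outside. Call $p\in M\cap\overline S$ a *contact point* of $S$ if it lies on the boundary of an open Euclidean ball $B\subset M\setminus S$. Write $\nu$ for the vector from $p$ to the center of $B$.

**Lemma 3.** *Every nontrivial zone $S$ of a majoritarian rule has a contact point.*

*Proof.* Take $y\in M\setminus S$. By Lemma 1(b), $y$ beats some point of $M$, and hence every point in some open set. By Lemma 1(a), that open set misses $S$. So $M\cap\overline S$ is a nonempty proper closed subset of the connected set $M$. Some point $q$ in it must therefore be a limit of points of $M\setminus\overline S$.

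Choose $c\in M\setminus\overline S$ so near $q$ that the closed ball of radius $|c-q|$ around $c$ lies in $M$. A point of $\overline S$ nearest to $c$ is a contact point. ∎

**Lemma 4.** *Let $p$ be a contact point of a zone $S$ of a scoring elimination rule. Consider a local election at $p$, scored by $s^m$, in which:*

- *$Z\subset B$;*
- *one block consists of a single candidate $x$, at location $0$;*
- *every other block satisfies $\langle y_j,\nu\rangle\ge0$.*

*Then fewer than $m-b_m$ candidates strictly outscore $x$.*

*Proof.* Suppose at least $m-b_m$ do. We make four changes, each small enough to preserve these strict inequalities.

First add a small positive multiple of $\nu$ to every block location other than that of $x$. Next apply Lemma 2, keeping $\langle y,\nu\rangle>0$ for every nonzero location $y$. Then pass to the actual positions $p+\epsilon y$. For small $\epsilon$, every candidate other than $x$ now lies in $B$. Finally, move $x$ from $p$ to a nearby point of $S$.

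In the resulting configuration, $x$ is the only candidate in $S$, and it is eliminated in the first round. This contradicts Definition 1. ∎

### 5.3 The classification

**Theorem 3.** *Suppose a scoring elimination rule has a nontrivial zone $S$ for some electorate of dimension $d\ge2$. Then:*

*(a) every $s^m$ is self-dual;*

*(b) $s^m$ is a Borda vector whenever $b_m\ge2$;*

*(c) if $S$ has more than one point, then every $b_m=1$.*

*Proof.* Fix a contact point $p$, with its ball $B$ and vector $\nu$. Lemma 4 with $m=2$ gives
$$\phi(y)\le\tfrac12\quad\text{whenever }y\ne0\text{ and }\langle y,\nu\rangle\ge0.\tag{2}$$
Choose a nonzero vector $\tau$ orthogonal to $\nu$. Then $\phi(\tau)=\phi(-\tau)=1/2$.

Parts (a) and (b) use the same arrangement of $n$ local candidates, possibly accompanied by a distant candidate. For an index $i$, place candidates $1,\dots,i-1$ in a block at $\tau$, candidate $x=i$ at $0$, and candidates $i+1,\dots,n$ in a block at $-\tau$. Omit any empty block.

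Up to the order within blocks, voters favoring $\tau$ rank these candidates $1,\dots,n$, and the other voters rank them in reverse. Let $t_j$ be the score candidate $j$ would receive if voters used exactly these two orders. The numbers $t_j$ do not depend on $i$. In the local election, each candidate receives the mean of the $t_j$ over its block.

**Claim.** If $t$ is nonconstant and $t_j=t_{n+1-j}$ for all $j$, then $i$ can be chosen so that the other $n-1$ local candidates strictly outscore $x$.

To prove the claim, let $i$ be the first index minimizing $t_i$. All earlier entries are larger than $t_i$, which handles the block at $\tau$. By symmetry, $i\le(n+1)/2$, and some index $j\ge(n+1)/2$ has $t_j>t_i$. This index belongs to the block at $-\tau$, so that block's mean also exceeds $t_i$.

*(a)* Write $s=s^m$. Take $n=m$ and no distant candidate. Then
$$t_j=\tfrac12(s_j+s_{m+1-j}).$$
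If $s$ is not self-dual, the claim gives $m-1\ge m-b_m$ candidates who outscore $x$, contradicting Lemma 4.

*(b)* Suppose $b_m\ge2$. By (a), we may normalize $s=s^m$ so that $s_{m+1-j}=-s_j$. Take $n=m-1$, with one distant candidate $z$ at the center of $B$. The midpoint $z'$ of $p$ and $z$ lies outside $S$, so Lemma 1 and continuity give $\pi(p,z)>\pi(p,z')\ge1/2$.

Local candidate $j$ receives the following points from each type of voter.

| | prefers $p$ to $z$ | prefers $z$ to $p$ |
|---|---|---|
| favors $\tau$ | $s_j$ | $s_{j+1}$ |
| favors $-\tau$ | $s_{m-j}=-s_{j+1}$ | $s_{m+1-j}=-s_j$ |

Each row holds half the voters, and in both rows the first entry exceeds the second by $s_j-s_{j+1}$. Hence
$$t_j=\left(\pi(p,z)-\tfrac12\right)(s_j-s_{j+1}).$$
This sequence is symmetric by self-duality. Unless $s$ is a Borda vector, it is nonconstant. The claim then gives $m-2\ge m-b_m$ candidates who outscore $x$, again contradicting Lemma 4.

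*(c)* Suppose $b_m\ge2$ and that $S$ contains a point $q\ne p$. By (b), $s^m$ is a Borda vector.

Since $p$ is a limit of points outside $S$, we have $\pi(q,p)\ge1/2$. By convexity, almost every voter preferring $q$ to $p$ favors $q-p$. So do the voters near $p+t(q-p)$ for a small $t>0$, although they prefer $p$ to $q$. Thus $\phi(q-p)>1/2$. Setting $u=p-q$, we get $\phi(u)<1/2$, and $\langle u,\nu\rangle>0$ by (2).

Place $x$ at $0$, a block of $m-2$ candidates at $\tau$, and one candidate at $\tau+\delta u$, where $\delta>0$. After normalization, a candidate's Borda score is the sum over opponents of its pairwise share minus $1/2$, with members of one block counted as tied. As $\delta\downarrow0$, the score of $x$ tends to $0$. Each member of the block at $\tau$ has score $1/2-\phi(u)>0$. For small $\delta$, these $m-2$ candidates outscore $x$, contradicting Lemma 4. ∎

Combining the two directions gives our main result.

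**Theorem 4.** *Fix $d\ge2$. For a scoring elimination rule, the following are equivalent.*

1. *For some $d$-dimensional electorate, the rule has a nontrivial exclusion zone with more than one point.*
2. *The rule is a self-dual runoff.*
3. *In every Euclidean electorate with a total median, in every dimension, each possible winner is a candidate nearest to that median.*

*Proof.* Theorem 3 shows that 1 implies 2, and Theorem 2 shows that 2 implies 3. Under 3, the unit ball is a zone for standard Gaussian voters in $\mathbb R^d$, which gives 1. ∎

For the familiar rules, one-point zones can be ruled out as well.

**Corollary 1.** *IRV, Coombs, top-two runoff, and all positional rules have no nontrivial exclusion zone for any electorate of dimension $d\ge2$.*

*Proof.* The vectors $(1,0,0)$ and $(1,1,0)$ are not self-dual, which handles the first three rules. By Theorem 3(b,c), a positional rule with a nontrivial zone must be the Borda count, and the zone must be a single point $x$.

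Choose $y$ strictly inside a segment $[x,z]\subset M$. By Lemma 1(b) and continuity, there is $c>0$ such that $\pi(y,z')\ge\pi(x,z')+c$ for all $z'$ near $z$. Run $x$, $y$, and $N$ candidates near $z$. The sum of the pairwise shares of $y$ exceeds that of $x$ by at least $Nc-1$. So $x$ loses for large $N$. ∎

For any of these rules, the positions reachable from a given one, by repeatedly entering it in an election and passing to a possible winner, form a zone. Corollary 1 therefore says that every position can be reached from every other. It also answers the question in [18] about IRV on connected $L_2$ spaces, when the interior is connected and boundary points are set aside. Strict convexity cannot simply be dropped, as the $L_1$ example in [18, Theorem 2] shows.

**Remark.** Coombs is often run with an extra provision that a first-place majority wins at once. Corollary 1 also holds for this version when the norm is differentiable away from $0$, as for $L_p$ with $1<p<\infty$. In that case $g$ is continuous away from $p$ and points in every direction among voters near $p$. Any two linearly independent directions are thus favored together by a positive share of voters.

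Place single candidates at $0$, $\tau$, and $\tau+\delta\nu$. The first has less than half the first-place votes. As $\delta\downarrow0$, its last-place share tends to $1/2$, while the other two last-place shares tend to positive numbers summing to $1/2$. The perturbations in Lemma 4 now give an actual election in which the only candidate in $S$ has no majority and has the most last-place votes.

## 6 Arbitrary majoritarian rules

We now drop the assumption that the rule uses scores, and restrict attention to Euclidean voters on convex sets. Two-candidate elections alone determine the possible shapes of a zone. Full proofs of the next two theorems are in Appendix A.

**Theorem 5.** *Let $S$ be a nontrivial zone of a majoritarian rule, for a Euclidean electorate on a convex set $M$ of dimension $d\ge2$.*

*(a) If $S$ is a single point, that point is a total median.*

*(b) Otherwise $S$ is convex with nonempty interior, and there is a closed ball that coincides with $\overline S$ in a neighborhood of every point of $M\cap\partial S$.*

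*(c) If in case (b) we also have $\overline S\subset M$, then $\overline S$ is this ball and its center is a total median.*

*Proof sketch.* Any two boundary points in $M$ tie, so reflection in their bisector carries the part of $S$ near one onto the part near the other. The difference of their unit normals is then parallel to the chord joining them. This forces the boundary to lie on a sphere. ∎

When $M=\mathbb R^d$, the condition in (c) is automatic. Theorems 2, 4, and 5 then settle the question for rules and electorates together.

**Corollary 2.** *Consider a Euclidean electorate with $M=\mathbb R^d$ and $d\ge2$. A scoring elimination rule has a nontrivial zone with more than one point if and only if it is a self-dual runoff and the electorate has a total median.*

Self-dual runoffs read the bottom of each ballot, while IRV never reads below a candidate who is still in the race. It is natural to ask whether some other rule could keep this feature of IRV and still have a zone. Call a rule *burial-proof* if a possible winner $x$ remains one whenever voters reorder the candidates they rank below $x$. IRV, plurality, and top-two runoff are burial-proof. On the line, IRV shows that this property is compatible with a central exclusion interval.

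**Theorem 6.** *For a Euclidean electorate on a convex set of dimension $d\ge2$, no burial-proof majoritarian rule has a nontrivial zone with more than one point.*

*Proof sketch.* Three boundary points tie pairwise. Perturb their profile into a majority cycle. Some candidate $x$ is a possible winner, although some $z$ beats it. We then realize this profile spatially, except for the second choices of the voters ranking $x$ first, with $z$ inside the zone and $x$ outside. Burial-proofness keeps $x$ a possible winner. ∎

Our last observation concerns the minimal zone, which is the intersection of all zones. For Gaussian voters, no majoritarian rule can have an intermediate minimal zone, like that of IRV on the line, in two different dimensions. The proof uses the projection idea of [18, Lemma 3].

**Proposition 2.** *Fix a majoritarian rule, and let voters be Euclidean and standard Gaussian. If the rule has a nontrivial zone in $\mathbb R^{d+1}$, then $\{0\}$ is a zone in $\mathbb R^d$. Hence there is at most one dimension in which its minimal zone is neither $\{0\}$ nor the whole space.*

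*Proof.* By Lemma 1(c), the zone $S$ in $\mathbb R^{d+1}$ is a ball around the origin, of finite radius $\rho$. Suppose a configuration in $\mathbb R^d$ contains $0$ and has a possible winner $y\ne0$. Choose $h$ with $(0,h)\in S$ and $|y|^2+h^2>\rho^2$. Append the coordinate $h$ to every candidate. This adds the same amount to all of a voter's squared distances, so the profile is unchanged. Then $(y,h)\notin S$ can win an election containing $(0,h)\in S$, a contradiction. Repeating the argument shows that $\{0\}$ is a zone in every lower dimension. ∎

## 7 Discussion

Within the scoring elimination family, zones have different sources in one and in several dimensions. On a line, eliminating one candidate at a time secures every zone that IRV has, whatever the scores. With a second dimension, outsiders can flank a boundary candidate and divide their points almost evenly. Only self-dual scores withstand this, and self-dual runoffs then satisfy the Median Voter Theorem for Euclidean electorates with a total median.

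Three cases of the classification remain open. First, Theorem 3 leaves room for a one-point zone when a non-positional rule drops several candidates in a Borda round. Second, when $M\ne\mathbb R^d$ or the norm is not Euclidean, we have not determined exactly which electorates give a self-dual runoff a nontrivial zone. Third, our method does not cover norms such as $L_1$, or graphs, where a positive share of voters can be indifferent to a local move. Approval voting with voter-chosen thresholds also lies outside our model, since its ballots are not determined by rankings.

Finally, real electorates have at best an approximate total median. A quantitative version of Theorem 2, bounding the winner's distance from the center in terms of the electorate's asymmetry, would show how much of its guarantee the best–worst runoff keeps in practice.

## A Additional proofs

### A.1 The shape of a zone

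*Proof of Theorem 5.* *(a)* If $S=\{o\}$, then $o$ beats $o+tu$ for every $u\ne0$ and all small $t>0$. Letting $t\downarrow0$ gives $\mu\{v:\langle v-o,u\rangle\le0\}\ge1/2$. Applying this to both $u$ and $-u$ shows that $o$ is a total median.

*(b)* Let $y$ lie strictly between two points of $M\cap\overline S$. By Lemma 1(b), $y$ beats one of them. By continuity, every point near $y$ beats some point of $S$, and so belongs to $S$ by Lemma 1(a). Thus $y$ is interior to $S$. It follows that $S$ is convex with nonempty interior, and that no three points of $\Gamma=M\cap\partial S$ are collinear.

The set $\Gamma$ is nonempty because $M$ is connected and $S$ is nontrivial. It is locally the graph of a convex function of $d-1$ variables. Hence it is infinite and contains a point where $S$ has a unique supporting hyperplane.

Let $p,q\in\Gamma$ be distinct. Each is a limit of points of $S$ and of points of $M\setminus S$, so $\pi(p,q)=1/2$. Let $\sigma$ be the reflection in their bisector. For $x$ near $p$, the points $x$ and $\sigma x$ lie in $M$ and have that same bisector. They therefore tie, and Lemma 1(a) shows that $x\in S$ if and only if $\sigma x\in S$.

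So $\sigma$ carries $S$ near $p$ onto $S$ near $q$. Consequently every $p\in\Gamma$ has a unique outer unit normal $n_p$, and
$$n_p-n_q=\lambda_{pq}(p-q)$$
for some scalar $\lambda_{pq}$. This scalar is positive: the open segment from $p$ to $q$ is interior to $S$, so $\langle n_p,p-q\rangle>0>\langle n_q,p-q\rangle$.

For three distinct points $p,q,r\in\Gamma$, summing gives
$$\lambda_{pq}(p-q)+\lambda_{qr}(q-r)+\lambda_{rp}(r-p)=0.$$
The points are not collinear, so the three coefficients are equal. All the $\lambda_{pq}$ therefore have a common value $1/\rho$. The point $o=p-\rho n_p$ does not depend on $p$, and $\Gamma$ lies on the sphere $\Sigma$ with center $o$ and radius $\rho$.

Take a small ball $U\subset M$ around $p\in\Gamma$. The sphere divides $U$ into two connected open parts, neither of which meets $\partial S$. For small $t>0$, the inner part contains $p-tn_p\in S$, and the outer part contains $p+tn_p\notin S$. So the inner part lies in $S$ and the outer part misses it. This proves (b).

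*(c)* If $\overline S\subset M$, then $\Gamma=\partial S$ is closed. By (b), it is also open in the connected sphere $\Sigma$. Hence $\Gamma=\Sigma$, and $\overline S$ is the ball. Every hyperplane through $o$ bisects an antipodal pair in $\Gamma$, and so halves the voters. ∎

### A.2 Burial-proof rules

*Proof of Theorem 6.* Suppose $S$ is such a zone. Apply Theorem 5(b), taking the center of the ball as the origin and writing $\rho$ for its radius. There is a small ball $U\subset M$ around a point $p$ with $|p|=\rho$ such that points of $U$ with norm less than $\rho$ lie in $S$, and those with norm greater than $\rho$ do not. Any two points of $U$ with norm $\rho$ tie.

**Reduction to a plane.** Fix a two-dimensional plane through $0$ and $p$, and place all candidates in it. We may replace each voter by her orthogonal projection onto this plane without changing her ranking. The projected voters have positive density almost everywhere on the open convex projection $M'$ of $M$.

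Choose three distinct points $a_1,a_2,a_3$ of norm $\rho$, in $U$ and in the plane. Their bisectors are three distinct lines through $0$, each halving the voters. This forces $0\in M'$. Otherwise $M'$ would lie in a half-plane bounded by a line through $0$. The mass cut off by a line rotating about $0$ would then be strictly monotone while the line met $M'$, and only one such line could halve it.

Hence all six rankings have positive share in the profile $Q_0$ of $a_1,a_2,a_3$. We also have, for $i\ne j$ and points $x_i,x_j$ of the plane sufficiently near $a_i,a_j$,
$$x_i\text{ beats }x_j\quad\Longrightarrow\quad|x_i|<|x_j|.\tag{3}$$
Indeed, the line through $0$ orthogonal to $x_i-x_j$ reflects $a_i$ to another point of $U$ with norm $\rho$, so it halves the voters. If $|x_j|\le|x_i|$, everyone on one side of that line prefers $x_j$.

**A cyclic profile.** Let $Q_\epsilon$ mix $Q_0$, with weight $1-\epsilon$, and the uniform distribution on the rankings $123$, $231$, $312$, with weight $\epsilon$. For $\epsilon>0$ its majority relation is a cycle. Some fixed candidate is a possible winner along a sequence $\epsilon\downarrow0$. The construction is cyclically symmetric, so we may suppose it is candidate 1, who is beaten by candidate 3.

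**Realizing four of the shares.** Consider triples of concurrent lines $L_{12},L_{13},L_{23}$ near the original bisectors, with the direction of $L_{12}$ held fixed. These triples have four parameters: the common point and two angles. Label the six sectors by rankings as in the original configuration, and map each triple to the masses of the sectors
$$213,\quad231,\quad321,\quad312.$$
This map is continuous. It is also injective near the original triple, because the four masses determine the three lines in turn:

- The total mass of $213$, $231$, and $321$ is the mass on one side of $L_{12}$. Since that line has a fixed direction and passes near $0\in M'$, this determines it.
- The masses of $213$ and $312$ specify how $L_{13}$ divides each side of $L_{12}$. Two different choices of $L_{13}$ are disjoint on at least one open side of $L_{12}$. There they enclose a region of positive mass, since both cross $L_{12}$ inside $M'$. So they divide that side differently, and $L_{13}$ is determined.
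- The common point is now known. The mass of $231$ is strictly monotone in the angle of $L_{23}$, which determines that line.

By invariance of domain, the map is a homeomorphism from a neighborhood of the original triple onto an open subset of $\mathbb R^4$. So for small $\epsilon$, some triple gives these four rankings exactly their shares in $Q_\epsilon$. This triple tends to the original one as $\epsilon\downarrow0$.

**Placing the candidates.** Let $c$ be the common point of the triple. The bisectors of the points
$$x_i=c+R(\cos\theta_i,\sin\theta_i)$$
pass through $c$ at angles $(\theta_i+\theta_j)/2$. Solving these three linear equations gives angles $\theta_i$, near those of the $a_i$, that realize our triple for every $R>0$. By the intermediate value theorem, some $R\in[\rho-|c|,\rho+|c|]$ satisfies $|x_1|+|x_3|=2\rho$. For small $\epsilon$, each $x_i$ is near $a_i$ and lies in $U$.

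The voters preferring 3 to 1 are those with rankings $231$, $321$, and $312$. Thus $x_3$ beats $x_1$, as in $Q_\epsilon$. By (3), $|x_3|<\rho<|x_1|$, so $x_3\in S$ and $x_1\notin S$.

The profile of this configuration differs from $Q_\epsilon$ only in how the voters ranking 1 first order the other two candidates. By burial-proofness, $x_1$ is a possible winner. This contradicts the assumption that $S$ is an exclusion zone. ∎
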